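# Semidefinite Programming with Partial Matrices along a Weighted Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer [1] gave a primal-dual algorithm for semidefinite programming that works with partial matrices on a chordal pattern. From a feasible point near the central path, it reduces the duality gap by a factor $\varepsilon$ in $O(n\log\varepsilon^{-1})$ iterations. We first show that a constant step-size lowers this bound to $O(\sqrt n\log\varepsilon^{-1})$. We then weight the Cholesky equation that defines his central path. The result is a randomized algorithm that, from the same starting point, takes $\tilde O(\sqrt n\log\varepsilon^{-1})$ iterations and a *total* of
$$\tilde O\big(\sqrt{np}\,(\tau^2+q)^{3/2+\xi}\log\varepsilon^{-1}\big)$$
exact arithmetic operations, for any fixed $\xi>0$. Here $\tau$ is the largest clique size, $p\le n\tau$ counts the diagonal positions together with those used by the constraint matrices, and $q$ is at most the number of constraints not supported on a clique. The exponent relies on the matrix multiplication bounds of 2026. For the maximum cut relaxation, the cost per digit is $\tilde O(n\tau^{3+\xi})$. The best earlier nearly linear bound, with the same multiplication exponent, is about $n\tau^5$.

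**Keywords:** Semidefinite programming, sparsity, matrix completion, treewidth, weighted central path.

## 1 Introduction

Interior-point methods for the semidefinite programming (SDP) problem ordinarily store a dense $n\times n$ primal matrix, even when the data are sparse. Fukuda et al. [8] proposed two remedies, both based on a chordal pattern $F$ containing the nonzeros of the data. The completion method stores only the entries in $F$. The conversion method gives each clique of $F$ its own small matrix and links these matrices by equations.

Burer [1] proved polynomial convergence for a path-following algorithm of the first kind. He wrote the central path as $V(X)^{-1}L(S)=\sqrt\mu\,I$, where $V$ and $L$ are sparse Cholesky factors, and obtained the iteration bound $O(n\log\varepsilon^{-1})$. He asked whether a wider neighborhood would improve it.

The order $\sqrt n$ has since been reached by other methods. Examples are the sparse potential-reduction method of Srijuntongsiri and Vavasis [24] and methods for nonsymmetric cones such as [21]. Chua [2, 3] developed weighted centers and Cholesky directions for dense matrices. For $m$ constraints, Song and Zhang [22] need only $\tilde O(\sqrt m)$ iterations, but their algorithms [22, 23] take at least quadratic time in $n$.

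The best bounds on total work for small cliques come from the conversion method. Suppose that cliques have size at most $\tau$ and that every constraint is supported on a clique. Zhang and Lavaei [28] obtained $\tilde O(n^{1.5}\tau^{6.5})$ operations per digit; see also [27]. Building on Dong, Lee and Ye [6], Gu and Song [12] obtained $\tilde O(n\tau^{2\omega+1/2})$, where $\omega$ is the matrix multiplication exponent. With $\omega\le 9/4$ [20], this is about $n\tau^5$.

Conversion has a built-in expense, since each overlap contributes about $\tau^2$ equations. Even after the cliques are merged into $O(n/\tau)$ blocks of order $O(\tau)$, dense block elimination of a single Newton system costs about $n\tau^{2\omega-1}$, or $n\tau^{7/2}$. This is so however simple the original constraints are.

This paper improves Burer's theorem in two ways. First, his own direction and neighborhood admit the step-size $1/20$, which gives $O(\sqrt n\log\varepsilon^{-1})$ iterations (Theorem 4.1).

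Second, and this is our main result, a weighted version of his path can be followed from a strictly feasible point in $\tilde O(\sqrt{np}\,(\tau^2+q)^{3/2+\xi})$ operations per digit (Theorem 5.2). Here $p$ is the size of the constraint pattern *before* fill-in, and $q$ measures the constraints that are spread over several cliques. When $p=O(n)$ and $q=O(\tau^2)$, the bound is $\tilde O(n\tau^{3+\xi})$. Thus a whole digit costs a smaller power of $\tau$ than the single elimination just described. This second algorithm is randomized and stores its iterates implicitly.

The main new ingredient is the choice of weights. A unit step can change the Hessian of $-\log\det$ by order $\sqrt n$ in relative Frobenius norm, even when the pattern is a star. We weight each Cholesky pivot according to the size of the set that it separates in a nested dissection. This at most doubles the barrier parameter, and it reduces the change to $O(\sqrt{\tau\log n})$. We can therefore keep up to about $\tau^2$ indices in one partial matrix, with no overlap equations among them, and still maintain the Newton system by low-rank updates.

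The other tools are adapted from earlier work:

- centering by a potential function, from [4, 17];
- implicit iterates and Schur complements on a tree, from [5, 6, 12];
- low-rank maintenance of SDP Hessians, from [14, 15];
- measuring Hessian variation in Frobenius norm, which is the strong self-concordance of [16].

We prove the versions that we need.

### 1.1 Basic notation and terminology

We write $A\bullet B=\mathrm{tr}(A^TB)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The principal submatrix of $Z$ on an index set $T$ is $Z_T$, and such matrices are padded with zeros when added. For $H\succ0$, let $\|v\|_H=(v^THv)^{1/2}$ and $\|x\|_H^*=\|x\|_{H^{-1}}$. The relation $H\approx_aH'$ means $\exp(-a)H\preceq H'\preceq\exp(a)H$.

Let $\phi$ be a logarithmically homogeneous self-concordant barrier with parameter $\nu$ and Hessian $H(s)$. Abbreviate $\|\cdot\|_{H(s)}$ to $\|\cdot\|_s$. We use the following standard facts [19].

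**B1.** If $\|v\|_s=a<1$, then $s+v$ is interior, $(1-a)^2H(s)\preceq H(s+v)\preceq(1-a)^{-2}H(s)$, and $\|\nabla\phi(s+v)-\nabla\phi(s)-H(s)v\|_s^*\le a^2/(1-a)$.

**B2.** $H(s)s=-\nabla\phi(s)$ and $\|s\|_s^2=\nu$.

**B3.** If $\|x+\nabla\phi(s)\|_s^*<1$, then $x$ is interior to the dual cone. Every $x$ in the dual cone satisfies $\|x\|_s^*\le x^Ts$.

Exact real arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost. The notation $\tilde O$ hides powers of $\log(n\mathcal L)$, where $\mathcal L$ is the number of digits defined in Theorem 5.2.

Let $\omega(a)$ be the exponent of matrix multiplication with dimensions $D,D,D^a$, in any order. It is convex in $a$ [18], and $\omega=\omega(1)$. Put
$$\bar\omega=\max\{\omega-\tfrac14,\ \omega(\tfrac12)\}\ge2 .$$
The bounds $\omega\le9/4$ [20] and $\omega(1/2)=2$ [26], used over the reals as in [23], give $\bar\omega=2$. Our proofs hold whatever the value of $\bar\omega$.

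Fix $\xi>0$. Convexity gives $\omega(a)\le\bar\omega+(a-\frac12)/2$ on $[\frac12,1]$. Round $a$ up to a finite grid. For $1\le k\le D$, a product with dimensions $O(D),O(D),O(k)$ then costs $O(\mathrm{Mul}(D,k))$, where
$$\mathrm{Mul}(D,k)=D^{\bar\omega+\xi}+D^{\bar\omega-1/4+\xi}\sqrt k. \tag{1}$$
The same bound covers inversion and Cholesky factorization of matrices of order $O(k)$.

## 2 The Partial SDP Problem

### 2.1 Completions and the partial central path

Let $F$ be a chordal pattern containing the diagonal, with perfect elimination ordering $(1,\dots,n)$. Let $\mathcal S^F$ be the symmetric matrices supported on $F$. Its subsets $\mathcal S^F_+$ and $\mathcal S^{F?}_+$ consist of the matrices that are positive semidefinite and those that have a positive semidefinite completion. These cones are dual to each other. A partial matrix has a positive definite completion exactly when all its clique submatrices are positive definite [11].

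Given $C,A_1,\dots,A_m\in\mathcal S^F$, with the $A_k$ linearly independent, we consider
$$(P)\ \ \min\{C\bullet X:\mathcal A(X)=b,\ X\in\mathcal S^{F?}_+\},\qquad (D)\ \ \max\{b^Ty:\mathcal A^*(y)+S=C,\ S\in\mathcal S^F_+\},$$
where $\mathcal A(X)_k=A_k\bullet X$.

For a strictly feasible $(X,S,y)$, let $\hat X=\hat X(X)$ be the maximum-determinant completion. It is the unique positive definite completion whose inverse lies in $\mathcal S^F$. Put
$$V=\mathrm{chol}(\hat X^{-1}),\qquad L=\mathrm{chol}(S),\qquad \rho=(X\bullet S/n)^{1/2}.$$
Burer's neighborhood $\mathcal N(\gamma)$ consists of the strictly feasible points with $\|V^{-1}L-\rho I\|_F\le\gamma\rho$. His direction solves
$$\mathcal A(\Delta X)=0,\qquad \mathcal A^*(\Delta y)+\Delta S=0,\qquad L'-\rho V'=\sigma\rho V-L, \tag{2}$$
where primes denote derivatives along $(\Delta X,\Delta S)$.

For full matrices $Y,S\succ0$, define $\Phi(Y,S)=\mathrm{chol}(Y^{-1})^{-1}\mathrm{chol}(S)$. Then $\|\Phi\|_F^2=Y\bullet S$ and $\|\Phi\|^2=\lambda_{\max}(YS)$.

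**Proposition 2.1** ([1, Theorem 2.10, Proposition 3.2(b), Theorem 3.3])

*(a) System (2) has a unique solution at every point of $\mathcal N(1/6)$.*

*(b) Along any direction $(Y',S')$,*
$$\|\Phi''\|_F\le\tfrac1{\sqrt2}\|\Phi\|\big(\|Y^{-1/2}Y'Y^{-1/2}\|_F+\|S^{-1/2}S'S^{-1/2}\|_F\big)^2 .$$

*(c) For positive definite $S\in\mathcal S^F$, the matrix $\hat X(X)$ maximizes $\mathrm{tr}\,\Phi(Y,S)$ over the positive definite completions $Y$ of $X$.*

### 2.2 Layouts and groups

Let $\tau$ be the largest clique size of $F$. A *position* is an unordered pair of indices, possibly equal. Let $p$ count the positions that are diagonal or at which some $A_k$ is nonzero. Then $n\le p\le n\tau$. Neither the cost matrix nor the fill-in contributes to $p$.

A *layout* is a tree with $O(n)$ nodes and maximum degree three. Each node carries a clique of $F$, called its *bag*. Every clique lies in some bag, and the nodes whose bags contain a given index form a subtree. In addition, each nonzero entry of each $A_k$ is assigned to a node whose bag contains its position. The *congestion* $q$ is the largest number of constraints having entries on both sides of one tree edge.

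The elimination tree always provides a layout. Give node $j$ the bag consisting of $j$ and its later neighbors, join the components, and replace each node of large degree by a path of copies. Assign each constraint supported on a clique to a single node. Then $q$ is at most the number of the remaining constraints. We put
$$K=\tau^2+q,\qquad D=\min\{K,p\}.$$

A *cluster* is a connected set of tree nodes joined to the rest of the tree by at most three edges. The following construction is essentially Frederickson's [7].

**Lemma 2.2** *Consider a tree with $M$ nodes and maximum degree three.*

*(a) If the nodes have loads in $[0,K]$ with sum $p$, then they can be partitioned into at most $1+12p/K$ clusters, each of load at most $K$.*

*(b) There is a binary hierarchy of clusters, of height $O(\log M)$, whose root is the whole tree and whose leaves are the single nodes.*

*Both can be found in nearly linear time.*

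**Proof.** Call an edge *good* if one of its ends has degree at most two. Contracting a good edge keeps all degrees at most three. If $M\ge2$, at least half of the nodes have degree at most two, so at least $M/4$ edges are good. The edges can be colored with three colors, so at least $M/12$ good edges form a matching. Repeatedly contracting such matchings proves (b).

For (a), contract good edges as long as the combined load is at most $K$. If $N\ge2$ nodes remain, they contain $N/12$ disjoint pairs, each of load greater than $K$. Hence $N\le12p/K$. Each contraction changes the status of at most three edges, which gives the time bound. ∎

Give each of the $p$ positions an *owner*, namely one node whose bag contains it. Let the load of a node be the number of positions that it owns. We call the clusters of Lemma 2.2(a) *groups* and number them $r=1,\dots,N$. If $p\le K$, we use a single group. The groups again form a tree of maximum degree three.

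Let $I_r$ be the union of the bags in group $r$, and let $F_r$ be the chordal pattern that these bags generate. Each edge between groups has a *separator*, the intersection of the bags at its ends. A position is *active* for $r$ if it is owned in $r$ or lies within one of the separators of $r$. By the subtree property, every constraint entry assigned to group $r$ is active for $r$.

Let $A_{kr}$ be the part of $A_k$ assigned to group $r$. Fix a splitting $C=\sum_rC_r$ with $C_r\in\mathcal S^{F_r}$ positive definite on $I_r$; Section 5.2 arranges this. For $t>0$, define
$$Z_r=tC_r-\sum_kz_kA_{kr}-\sum_{e\ni r}\pm Y_e. \tag{3}$$
Here $Y_e$ is a free symmetric matrix on the separator of the edge $e$, and it has opposite signs at the two ends. The vector $z$ of *multipliers* collects the $z_k$ and the entries of the $Y_e$.

Let $\mathcal U_r$ be the space spanned by $C_r$ and the symmetric unit matrices at the active positions. As a basis we take these unit matrices and, if it is nonzero, the inactive part of $C_r$. In these coordinates, (3) reads
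$$s_r=tc_r-\mathcal B_rz .$$
A multiplier *touches* group $r$ if its column in $\mathcal B_r$ is nonzero.

**Lemma 2.3** *We have $N=O(p/D)$ and $\sum_r|I_r|=O(n)$. The map $z\mapsto(\mathcal B_rz)_r$ is injective. Each of the following is $O(D)$: the size of $I_r$, the dimension of $\mathcal U_r$, the number of multipliers touching a group, and the number touching both a cluster of groups and its complement.*

**Proof.** The bound on $N$ follows from Lemma 2.2. The subtree property gives $\sum_r|I_r|\le n+N\tau$, and $N=O(1+n/\tau)$.

Suppose that every $\mathcal B_rz$ vanishes. Summing over $r$ gives $\sum_kz_kA_k=0$, so every $z_k$ is zero. Removing the leaves of the tree one at a time shows that every $Y_e$ is zero.

If $N>1$, then $D=K$. A group owns at most $D$ positions and has at most three separators. This bounds $\dim\mathcal U_r$. It also bounds $|I_r|$, because all diagonal positions of $I_r$ are active. At most $\tau^2+q$ multipliers touch both sides of an edge, which gives the claim for clusters. By injectivity, at most $\dim\mathcal U_r$ multipliers touch only $r$. ∎

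Our unit of cost will be $R=D^{1/2}K^{\bar\omega-1/2+\xi}$. From (1), $D\le K$, $N=O(n)$, $ND=O(p)$ and $p\le n\sqrt K$, we obtain
$$\mathrm{Mul}(D,k)\le R\big(1+\sqrt k\,K^{-1/4}\big),\qquad N\,\mathrm{Mul}(D,D)=O(\sqrt{nN}\,R). \tag{4}$$

### 2.3 The weighted barrier

Fix a group. Every chordal graph has a clique whose removal leaves components of at most half the size, and one can be found in linear time [9]. Starting with $T=I_r$, choose such a nonempty clique $O_T$ in the graph induced by $F_r$ on $T$. Call the components of $T\setminus O_T$ the children of $T$, and recurse.

Each index $i$ belongs to $O_T$ for exactly one set $T=T(i)$. Along any chain of these sets, the cliques $O_T$ contain at most
$$h=\tau\lfloor1+\log_2n\rfloor$$
indices in all.

Call $i$ and $j$ *comparable* if one of $T(i)$ and $T(j)$ contains the other. The comparable pairs form a pattern $G\supseteq F_r$. We order $I_r$ so that $O_T$ comes after the rest of $T$, for every $T$. This is a perfect elimination ordering for $G$.

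Define $w_T=1+|T|/h$ and $w_i=w_{T(i)}$. For positive definite $Z\in\mathcal S^G$, with $L=\mathrm{chol}(Z)$, let
$$f_r(Z)=-\sum_iw_i\log L_{ii}^2=-\sum_T(w_T-w_{\mathrm{parent}(T)})\log\det Z_T, \tag{5}$$
where the parent of $I_r$ is given weight zero. The two expressions agree because the rows of $L$ indexed by $T$ are supported in $T$, so that $L_T=\mathrm{chol}(Z_T)$.

## 3 Technical Results

### 3.1 Properties of the weighted barrier

The second sum in (5) has coefficients of both signs, so even convexity needs an argument. We use the fact that $\mathcal S^G_+$ is a homogeneous cone; see [25] for the general theory.

**Proposition 3.1** *The function $f_r$ is a logarithmically homogeneous self-concordant barrier for $\mathcal S^G_+$, with parameter $\nu_r=\sum_iw_i\le2|I_r|$. For every $U\in\mathcal S^G$, the bilinear form $f_r'''(Z)[U,\cdot,\cdot]$ has Frobenius norm at most*
$$2\sqrt h\,\|U\|_Z \tag{6}$$
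*with respect to the inner product $f_r''(Z)$.*

**Proof.** Logarithmic homogeneity and divergence at the boundary follow from the first expression in (5). Each index lies in $T(i)$ for at most $h$ indices $i$. Hence $\sum_i|T(i)|\le h|I_r|$, which gives the bound on $\nu_r$.

If $i$ and $j$ are incomparable, then every index in $T(i)$ is incomparable with every index in $T(j)$. Therefore $U\mapsto LUL^T$ is a linear bijection of $\mathcal S^G$. It sends $I$ to $Z$ and changes $f_r$ by a constant. So we may assume that $Z=I$.

Write $w_{ij}=\max\{w_i,w_j\}$ and $w_{ijk}=\max\{w_i,w_j,w_k\}$. Differentiate the second expression in (5). The coefficients of the sets $T$ containing given pairwise comparable indices telescope, and we obtain
$$f_r''(I)[U,U]=\sum_{i,j}w_{ij}U_{ij}^2,\qquad f_r'''(I)[U,P,Q]=-2\sum_{i,j,k}w_{ijk}U_{ij}P_{jk}Q_{ki}.$$
In particular, the Hessian is positive definite.

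Two of the numbers $w_{ij},w_{jk},w_{ki}$ equal $w_{ijk}$, and the third is at least one. Setting $\tilde U_{ij}=\sqrt{w_{ij}}\,|U_{ij}|$, we get
$$|f_r'''(I)[U,U,U]|\le2\,\mathrm{tr}(\tilde U^3)\le2\|\tilde U\|_F^3 .$$
This is self-concordance.

To prove (6), extend the bilinear form and the weighted inner product to all matrices supported on $G$, symmetric or not. This cannot decrease the Frobenius norm. Its square is then
$$4\sum_{i,j}U_{ij}^2\sum_k\frac{w_{ijk}^2}{w_{jk}w_{ki}},$$
where $k$ ranges over the indices comparable with both $i$ and $j$.

The inner sum is symmetric in $i$ and $j$, so suppose that $w_i\le w_j$. Each of its terms equals $w_{jk}/w_{ki}$, which is at most $w_j/w_i$. At most $|T(i)|+h=hw_i$ indices are comparable with $i$. The inner sum is therefore at most $hw_j=hw_{ij}$, and (6) follows. ∎

With $W=\mathrm{Diag}(w_i)$, the same change of variables gives
$$-f_r'(Z)[U]=L^{-T}WL^{-1}\bullet U. \tag{7}$$
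The inverse of $L^{-T}WL^{-1}$ lies in $\mathcal S^G$. Thus, on the pattern $G$, the centrality condition $X=-\mu\nabla f_r(Z)$ reads
$$V(X)^{-1}L(Z)=\sqrt\mu\,W^{1/2}.$$
This is Burer's equation with a weighted right-hand side, of the type considered for dense matrices in [2].

Let $\phi_r$ be the restriction of $f_r$ to $\mathcal U_r$, and let $H_r$ be its Hessian. Put $\nu=\sum_r\nu_r=O(n)$.

**Corollary 3.2** *If $a=\|s'-s\|_s\le1/10$, then $\Gamma=H_r(s)^{-1/2}H_r(s')H_r(s)^{-1/2}-I$ satisfies $\|\Gamma\|\le3a$ and $\|\Gamma\|_F\le3a\sqrt h$.*

**Proof.** The first bound follows from B1. Restricting a bilinear form to a subspace does not increase its Frobenius norm. Integrating (6) along the segment and using B1 gives $\|\Gamma\|_F\le2\sqrt h\,a(1-a)^{-3}$. ∎

**Proposition 3.3** *At any interior point of the form (3), the gradient and the full Hessian of $\phi_r$ can be computed in $\tilde O(R)$ operations.*

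**Proof.** We compute all the inverses $Z_T^{-1}$ from the bottom up. Let $O=O_T$ and $T'=T\setminus O$. The matrix $Z_{T'}^{-1}$ is block diagonal and is known from the children. With $Y=Z_{T'}^{-1}Z_{T'O}$,
$$Z_T^{-1}=Z_{T'}^{-1}+\begin{pmatrix}-Y\\ I\end{pmatrix}(Z_O-Z_{OT'}Y)^{-1}\begin{pmatrix}-Y\\ I\end{pmatrix}^T .$$

The sets at one depth are disjoint. After stacking, all their matrices $Y$ come from one product with dimensions $O(D),O(D),\tau$. All the final outer products are diagonal blocks of a second such product. The remaining work is $O(D\tau^2)$ by ordinary arithmetic. Since $\tau^2\le K$, each depth costs $O(R)$ by (4).

By (5), each gradient or Hessian entry for the active positions is a sum of $O(\log n)$ terms formed from entries of these inverses. There is at most one further coordinate, and its value is $t>0$. Its gradient entry and Hessian row are determined by B2. ∎

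For a vector $x_r$ in the dual space of $\mathcal U_r$, define the residual and its size by
$$e_r=x_r+\nabla\phi_r(s_r),\qquad u_r=\|e_r\|_{s_r}^* .$$
Let $\hat b$ be $b$ extended by zeros for the separator multipliers.

**Proposition 3.4** *Suppose that $\sum_r\mathcal B_r^Tx_r=\hat b$, and that $s_r$ is interior and $u_r<1$ for every $r$. Then a strictly feasible $(X,S,y)$ with $X\bullet S\le2\nu/t$ can be computed in $\tilde O(\sqrt{nN}\,R)$ operations.*

**Proof.** Regard $f_r$ as a barrier on $\mathcal S^{F_r}_+$. Let $U_r\in\mathcal U_r$ have coordinates $H_r(s_r)^{-1}e_r$, and put
$$X_r=-\nabla f_r(Z_r)+\nabla^2f_r(Z_r)[U_r].$$
Since $\|U_r\|_{Z_r}=u_r<1$, B3 shows that $X_r$ has a positive definite completion. As a functional on $\mathcal U_r$, it equals $x_r$.

The separator components of $\sum_r\mathcal B_r^Tx_r=\hat b$ say that the $X_r$ agree on their overlaps. They therefore define one $X\in\mathcal S^F$, whose clique submatrices are positive definite. The other components say that $\mathcal A(X)=b$.

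Put $y_k=z_k/t$. Then $S=t^{-1}\sum_rZ_r=C-\mathcal A^*(y)$ is positive definite. By B2,
$$t\,X\bullet S=\sum_rx_r^Ts_r\le\sum_r(\nu_r+u_r\sqrt{\nu_r})\le2\nu .$$
Dense evaluation from (5) costs $\tilde O(\mathrm{Mul}(D,D))$ per group, and (4) completes the proof. ∎

### 3.2 Tracking the Hessian

Let $\Lambda$ be an integer such that $2^\Lambda\ge8N$ and $2^\Lambda\ge\dim\mathcal U_r$ for all $r$. Put
$$\lambda=10^5\Lambda,\qquad \eta=\frac1{100\lambda},\qquad \delta=\eta^2 .$$

Suppose that positive definite matrices $H^0,H^1,\dots$ of order $d=\dim\mathcal U_r$ arrive one at a time. They may depend on our earlier random choices. Suppose also that $\Gamma_j=(H^{j-1})^{-1/2}H^j(H^{j-1})^{-1/2}-I$ satisfies
$$\|\Gamma_j\|\le20\delta,\qquad\|\Gamma_j\|_F\le20\delta\sqrt h. \tag{8}$$

We maintain an approximation $\bar H$, its inverse, and a rectangular factor $\bar L$ with $\bar H=\bar L\bar L^T$. Initially $\bar H=H^0$ and $\bar L=\mathrm{chol}(H^0)$. The update combines subspace iteration [13] with a block quasi-Newton formula; compare [10].

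When $H=H^j$ arrives, let $2^\ell$ be the largest power of two dividing $j$, and put $k=\min\{4^\ell h,d\}$. If $k=d$, we *reset* to $\bar H=H$ and $\bar L=\mathrm{chol}(H)$. Otherwise we draw a standard Gaussian matrix $\Omega$ with $k$ columns and set
$$U=\big((I-\bar H^{-1}H)^{2J}+\delta^{2J}I\big)\bar H^{-1}\bar L\,\Omega,\qquad \Pi=I-U(U^THU)^{-1}U^TH,$$
$$\bar H\leftarrow H+\Pi^T(\bar H-H)\Pi. \tag{9}$$
Here $J$ is a sufficiently large constant multiple of $\Lambda/\eta$.

**Proposition 3.5** *Each update changes $\bar H$ by an explicitly factored matrix of rank at most $2k$ and costs $O(J\,\mathrm{Mul}(D,k))$ operations. Each has a failure event whose conditional probability, given a history without failures, is at most $2^{-\Lambda}$. Until the first failure, $\bar H\approx_\eta H^j$ after update $j$.*

**Proof.** *Cost.* The matrix $U$ requires $O(J)$ products. Write $\Pi=I-UY^T$. The change in $\bar H$ is
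$$-YU^T(\bar H-H)-\Pi^T(\bar H-H)UY^T,$$
so the Woodbury formula updates the inverse. The new $\bar H$ equals $\Pi^T\bar H\Pi+HU(U^THU)^{-1}U^TH$. We therefore replace $\bar L$ by $\Pi^T\bar L$ and append $k$ columns.

Let $\ell_*\ge0$ be least with $4^{\ell_*}h\ge d$. Between resets we append $\sum_{\ell<\ell_*}2^{\ell_*-\ell-1}4^\ell h\le2d$ columns. Thus $\bar L$ always has $O(D)$ columns.

*Movement of the error.* Let $E$ and $E_j$ be the values of $H^{-1/2}\bar HH^{-1/2}-I$ before and after update $j$, where $H=H^j$. Then (9) says that $E_j=PEP$, where $P$ projects onto the orthogonal complement of the range of $H^{1/2}U$. Put $\delta'=25\delta$. We prove by induction that $\|E_j\|\le3\Lambda\delta'$, which is at most $\eta/4$.

The matrix $I+E$ is orthogonally similar to $(I+\Gamma_j)^{-1/2}(I+E_{j-1})(I+\Gamma_j)^{-1/2}$. By (8) and the induction hypothesis, the latter differs from $I+E_{j-1}$ by at most $\delta'$ in spectral norm and at most $\delta'\sqrt h$ in Frobenius norm. In particular, $\|E\|\le\eta$.

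Suppose that $k<d$, and let $c=\|E_{j-2^\ell}\|$. Consider the Frobenius distance from the error matrix to the ball $\{\|\cdot\|\le c\}$. It is zero at time $j-2^\ell$. Each arrival increases it by at most $\delta'\sqrt h$, and a compression $E\mapsto PEP$ cannot increase it. The distance of $E$ is therefore at most $2^\ell\delta'\sqrt h=\delta'\sqrt k$. It follows that at most $k$ eigenvalues of $E$ have modulus greater than $a=c+\delta'$. Note that $\delta'\le a\le\eta$.

*Effect of the update.* We have $H^{1/2}U=g(E)\tilde\Omega$, where $g(x)=(x/(1+x))^{2J}+\delta^{2J}>0$. The columns of $\tilde\Omega$ are independent Gaussian vectors with covariance $(I+E)^{-1}$. In particular, $U$ has full column rank almost surely.

In an eigenbasis of $E$, let $\tilde\Omega_1$ be the $k\times k$ block belonging to the $k$ eigenvalues of largest modulus. The distance from a column of $\tilde\Omega_1$ to the span of the others is the modulus of a Gaussian variable of variance at least $1/2$. It is below $x$ with probability at most $2x$. These distances are the reciprocals of the row norms of $\tilde\Omega_1^{-1}$. Together with Markov's inequality for $\|\tilde\Omega\|_F^2$, this gives
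$$\|\tilde\Omega\|\,\|\tilde\Omega_1^{-1}\|\le2^{O(\Lambda)}$$
except with probability $2^{-\Lambda}$. The exception is the failure event.

Let $v$ be a unit vector in the range of $P$, so that $\tilde\Omega^Tg(E)v=0$. Then the first $k$ coordinates of $g(E)v$ have norm at most $2^{O(\Lambda)}(a/(1-a))^{2J}$. On eigenvalues of modulus at least $a+\delta'$, the function $g$ is at least $((a+\delta')/(1+2a))^{2J}$. Moreover,
$$\frac{a+\delta'}{1+2a}\cdot\frac{1-a}{a}\ge1+\frac{\delta'}a-6a\ge1+\eta .$$
The component of $v$ on these eigenvalues therefore has norm at most $2^{O(\Lambda)}(1+\eta)^{-2J}\le\delta'$. Hence $\|Ev\|\le a+2\delta'$, and
$$\|E_j\|\le\|E_{j-2^\ell}\|+3\delta' .$$

The index $j-2^\ell$ is zero or is divisible by $2^{\ell+1}$. After at most $\Lambda$ applications of this inequality we reach time zero or a reset, where the error vanishes. This completes the induction. ∎

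## 4 The Partial Primal-Dual Algorithms

### 4.1 The unweighted algorithm

The analysis in [1] bounds the trace of a Taylor remainder by $\sqrt n$ times its norm. We avoid this loss by applying Proposition 2.1(c) to a distance.

**Theorem 4.1** *Let $\gamma\in(0,1/6]$, $\sigma=1-3\gamma/(4\sqrt n)$ and $\alpha=1/20$. From any point of $\mathcal N(\gamma)$, the step of size $\alpha$ along (2) stays in $\mathcal N(\gamma)$ and multiplies the duality gap by at most $1-\gamma/(50\sqrt n)$. For fixed $\gamma$, Algorithm SDP of [1] therefore reaches $X\bullet S\le\varepsilon$ in $O(\sqrt n\log(X^0\bullet S^0/\varepsilon))$ iterations.*

**Proof.** Scale $(C,S,y)$ so that $\rho=1$. Put
$$\Phi=V^{-1}L=I+Q,\qquad A=V^{-1}V',\qquad E=\sigma I-\Phi .$$
Then $\|\Phi\|\le7/6$ and $\|\Phi^{-1}\|\le6/5$. Since $\|\Phi\|_F^2=n$, we have $\mathrm{tr}\,Q\le0$. Hence $\|E\|_F^2\le n(1-\sigma)^2+\gamma^2=(5\gamma/4)^2$.

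Equation (2) gives $V^{-1}L'=A+E$. Differentiating the two factorizations gives
$$V^T\hat X'V=-(A+A^T),$$
$$V^{-1}\Delta SV^{-T}=(A+A^T)+E\Phi^T+\Phi E^T+AQ^T+QA^T.$$
The two left-hand sides are orthogonal, because $\hat X'\bullet\Delta S=\Delta X\bullet\Delta S=0$. Let $a_1$ and $a_2$ be their Frobenius norms, and let $a=(a_1^2+a_2^2)^{1/2}$. Since $A$ is triangular, $\|A\|_F\le a_1/\sqrt2$.

Adding the two equations yields $a\le\frac73\|E\|_F+\sqrt2\gamma a$. Consequently,
$$a\le3.817\gamma,\qquad\|A\|_F\le0.45 .$$
Also $\|L^{-1}\Delta SL^{-T}\|_F\le1.44a_2$. So each of the two scaled norms in Proposition 2.1(b) is below one, and their sum is at most $6.7\gamma$.

Along the segment from $(\hat X,S)$ to $(Y,S_+)=(\hat X+\alpha\hat X',S+\alpha\Delta S)$, both matrices stay between $19/20$ and $21/20$ times their initial values. Hence
$$\|\Phi''\|_F\le\tfrac1{\sqrt2}\cdot\tfrac{21}{20}\cdot\tfrac76\cdot\big(\tfrac{20}{19}\big)^2(6.7\gamma)^2\le7.2\gamma .$$
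At the start of the segment, $\Phi'=E-AQ$. With $c=1-\alpha(1-\sigma)\ge159/160$, Taylor's formula gives
$$\|\Phi(Y,S_+)-cI\|_F\le(1-\alpha+0.45\alpha+3.6\alpha^2)\gamma\le0.99\,\gamma c. \tag{10}$$

The matrix $Y$ is a positive definite completion of $X_+=X+\alpha\Delta X$. All such completions give the same value of $\|\Phi(\cdot,S_+)\|_F$. By Proposition 2.1(c), the bound (10) therefore also holds for $\Phi_+=\Phi(\hat X(X_+),S_+)$.

Thus the angle $\vartheta$ between $\Phi_+$ and $I$ is acute, with $\sin\vartheta\le0.99\gamma/\sqrt n$. It follows that $\cos^2(\vartheta/2)\ge1-\frac12\sin^2\vartheta\ge71/72$. Since $\|\Phi_+\|_F=\rho_+\sqrt n$,
$$\|\Phi_+-\rho_+I\|_F=\rho_+\sqrt n\,\frac{\sin\vartheta}{\cos(\vartheta/2)}\le\gamma\rho_+ .$$

Finally, the gap is affine in the step-size and starts at $n$. Its slope is
$$2\Phi\bullet(E-AQ)\le-2n(1-\sigma)+2\cdot\tfrac76\cdot0.45\gamma\le-0.45\gamma\sqrt n .$$
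Multiplying by $\alpha/n$ gives the stated decrease. ∎

### 4.2 The weighted algorithm

The weighted algorithm keeps the vectors $x_r$ and a vector $\zeta=(z,t,\theta)$. The scalar $\theta$ records the total amount of centering performed.

Each group also has a *model*. It consists of the values $\bar x_r,\bar s_r,\bar e_r,\bar\zeta^r$ from the time when the group was last *refreshed*, together with a matrix $\bar H_r\succ0$. Put $\bar u_r=\|\bar e_r\|^*_{\bar H_r}$. If $\bar u_r\ge\beta$, where $\beta$ is a tolerance, let
$$\psi_r=(1+\bar u_r)^\lambda,\qquad g_r=-\psi_r\bar e_r/\bar u_r .$$
Otherwise let $\psi_r=0$ and $g_r=0$.

With an increment $\Delta\zeta$, the model associates
$$\Delta s_r=\Delta t\,c_r-\mathcal B_r\Delta z,\qquad \Delta x_r=\Delta\theta\,g_r-\bar H_r\Delta s_r, \tag{11}$$
and the quadratic form
$$m_r(\Delta\zeta)=(\|\Delta x_r\|_{\bar H_r}^*)^2+(\psi_r\Delta\theta)^2 .$$
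Note that $\|\Delta s_r\|_{\bar H_r}^2\le2m_r(\Delta\zeta)$. We call the model *accurate* if
$$\bar H_r\approx_\eta H_r(\bar s_r)\qquad\text{and}\qquad m_r(\zeta-\bar\zeta^r)\le\delta^2. \tag{12}$$

**Algorithm W:**

Let $\beta\in[10^{-5},10^{-4}]$, a sign, and an interior point with all $u_r\le\beta$ be given. Build exact models at this point.

**Repeat until** $t$ passes its target:

1. Set $\Delta t=\pm\delta t/\sqrt\nu$. Set $\Delta\theta=\delta/\|\psi\|_2$, or $\Delta\theta=0$ if $\psi=0$.
2. Choose $\Delta z$ to minimize $\sum_rm_r(\Delta\zeta)$.
3. Add $\Delta\zeta$ to $\zeta$, and add $\Delta x_r$ to each $x_r$.
4. Refresh some of the groups, so that all models are accurate.

**End**

The minimizer in step 2 is unique by Lemma 2.3. Its normal equations are $\sum_r\mathcal B_r^T\Delta x_r=0$, so the algorithm preserves $\sum_r\mathcal B_r^Tx_r$. Section 5.1 specifies step 4.

**Lemma 4.2** *Suppose that all models are accurate and all $u_r\le2\beta$. Put $a_r=\psi_r\Delta\theta$ and $d_r=\|\Delta s_r\|_{\bar H_r}$. Then the next point is interior, and*
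$$\sum_rm_r(\Delta\zeta)\le9\delta^2,\qquad\|d\|_2\le4\delta,\qquad u_r^+\le u_r-\tfrac12a_r+8\beta d_r .$$
*Moreover, $|u_r-\bar u_r|\le2\eta$.*

**Proof.** The model of group $r$ has not changed since its last refresh, so (11) also holds for the accumulated increments. Thus (12) gives $\|x_r-\bar x_r\|^*_{\bar H_r}\le\delta$ and $\|s_r-\bar s_r\|_{\bar H_r}\le\sqrt2\delta$. By B1,
$$\bar H_r\approx_{2\eta}H_r(s_r),\qquad\|e_r-\bar e_r\|_{s_r}^*\le4\delta\le\eta,\qquad|u_r-\bar u_r|\le2\eta .$$

The trial choice $\Delta z=(\Delta t/t)z$ gives $\Delta s_r=(\Delta t/t)s_r$. By B2 and $\|a\|_2\le\delta$, the minimizer therefore satisfies $\sum_r(\|\Delta x_r\|^*_{\bar H_r})^2\le(2.1\delta)^2$. The first two bounds follow, and B1 shows that the new point is interior.

For the third bound, we omit the subscript $r$ and write
$$e^+=(e+\Delta\theta\,g)+\big(\nabla\phi(s+\Delta s)-\nabla\phi(s)-\bar H\Delta s\big).$$
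By B1, the second term has dual norm at $s$ at most $3\eta d\le\beta d$.

If $\psi>0$, the first term equals $(1-a/\bar u)e+(a/\bar u)(e-\bar e)$. Since $a\le\delta\le\bar u$, its norm is at most
$$u-a(u-\eta)/\bar u\le u-a(1-3\eta/\beta)\le u-a/2 .$$
This last bound also holds if $\psi=0$. Passing to the dual norm at $s+\Delta s$ multiplies the result by at most $1+2d$. Since $u+\beta d\le3\beta$, the claim follows. ∎

**Proposition 4.3** *As long as every iteration begins with accurate models, every iterate of Algorithm W satisfies $u_r\le2\beta$ for all $r$.*

**Proof.** Put $v_r=(1+u_r)^\lambda$, $v_*=(1+\beta)^\lambda$ and $\Psi=\sum_rv_r$. We show by induction that $\Psi\le8Nv_*$. This suffices, because it implies
$$1+u_r\le(1+\beta)(8N)^{1/\lambda}\le(1+\beta)2^\beta\le1+2\beta .$$

Initially $\Psi\le Nv_*$. For the induction step, Lemma 4.2 gives $\psi_r/2\le v_r\le2(\psi_r+v_*)$ and
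$$v_r^+\le v_r\exp(-\lambda a_r/3+8\lambda\beta d_r)\le v_r(1-\lambda a_r/6+16\lambda\beta d_r).$$

If $\|\psi\|_2<\sqrt Nv_*$, then $\Psi\le4Nv_*$, and so $\Psi^+\le2\Psi\le8Nv_*$.

Otherwise $\|v\|_2\le4\|\psi\|_2$. Hence $\sum_rv_ra_r\ge\delta\|\psi\|_2/2$ and $\sum_rv_rd_r\le16\delta\|\psi\|_2$. Therefore
$$\Psi^+-\Psi\le\lambda\delta\|\psi\|_2\big(-\tfrac1{12}+256\beta\big)\le0 .\qquad∎$$

## 5 Computational Issues and Results

### 5.1 Implementation of Algorithm W

We now show that an average iteration needs to visit only $\tilde O(\sqrt N)$ groups. Throughout, $\Lambda=O(\log(n\mathcal L))$. Apply Lemma 2.2(b) to the tree of groups, and let $h_0\ge1$ bound the height of the hierarchy, with $h_0=O(\log n)$.

For a cluster $P$ in the hierarchy, put $m_P=\sum_{r\in P}m_r$. A multiplier is *internal* to $P$ if it touches only groups in $P$. Let $J_P$ contain the multipliers that are internal to $P$ but to neither of its children. Let $\partial P$ contain $t$, $\theta$, and the multipliers touching both $P$ and its complement.

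Define $Q_P=m_r$ if $P=\{r\}$. If $P$ has children $P'$ and $P''$, define $Q_P=M_{P'}+M_{P''}$. In both cases, obtain $M_P$ from $Q_P$ by minimizing over the variables in $J_P$. Thus $M_P$ is the minimum of $m_P$ over all internal multipliers.

By Lemma 2.3, $Q=Q_P$ is a form in the $O(D)$ variables $J_P\cup\partial P$, and its block $Q_{JJ}$ is positive definite. We store $Q_P$, $Q_{JJ}^{-1}$ and $M_P$.

Every step minimizes $m_P$ over the internal multipliers of $P$. Hence
$$\Delta\zeta_{J_P}=-Q_{JJ}^{-1}Q_{J\partial}\,\Delta\zeta_{\partial P},\qquad m_P(\Delta\zeta)=M_P(\Delta\zeta_{\partial P}). \tag{13}$$
The minimizer depends linearly on the boundary variables. So (13) also holds for a sum of steps during which no model in $P$ changes.

**Opening a cluster.** Each $P$ stores the value $\zeta^P$ that $\zeta$ had on $J_P\cup\partial P$ when $P$ was last opened. Given the current $\zeta_{\partial P}$, we open $P$ as follows.

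1. Apply (13) to $\zeta-\zeta^P$ to find the current $\zeta_{J_P}$, and update $\zeta^P$.
2. Open each child $P'$ for which $M_{P'}(\zeta-\zeta^{P'})>(\delta/h_0)^2$.

In every iteration we update $t$ and $\theta$ and open the root. We then refresh exactly those groups that were opened. The number $\|\psi\|_2^2$ is kept as a running sum. A model in $P$ changes only at the end of an iteration in which $P$ was opened, so each use of (13) is valid.

**Refreshing a group.** We recover $x_r$ and $s_r$ from (11) and evaluate the gradient and Hessian. We update $\bar H_r$ as in Section 3.2, using the group's own count of refreshes. We then recompute $\psi_r$ and $g_r$.

If $\bar H_r$ changes by rank $O(k)$, then so does $m_r$, because $\psi_r$ and $g_r$ affect only its row and column for $\theta$. A change $UY^T$ in $Q_P$ changes $M_P$ by
$$(U_\partial-Q_{\partial J}Q_{JJ}^{-1}U_J)\,(I+Y_J^TQ_{JJ}^{-1}U_J)^{-1}\,(Y_\partial-Q_{\partial J}Q_{JJ}^{-1}Y_J)^T. \tag{14}$$
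The middle inverse exists because $Q_{JJ}$ is nonsingular both before and after the change. The Woodbury formula updates $Q_{JJ}^{-1}$. Thus the change passes up to the root with no increase in rank.

**Proposition 5.1** *Unless a Hessian update fails, this procedure keeps all models accurate. A run of $k_{\max}$ iterations performs $\tilde O(k_{\max}\sqrt N)$ refreshes. It costs $\tilde O((k_{\max}+\sqrt n)\sqrt N\,R)$ operations, including initialization and explicit output of the last iterate.*

**Proof.** *Accuracy.* Fix a group $r$, and consider the clusters on the path from the root to $\{r\}$. Their latest opening times are nonincreasing. The first is the present, and the last is the latest refresh of $r$.

If two consecutive times differ, then the child was tested at the later time and was not opened. By (13), the increment of $\zeta$ between these times has $m_r^{1/2}\le\delta/h_0$. Summing along the path gives the second condition in (12).

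By Lemma 4.2, we have $m_r(\zeta-\bar\zeta^r)^{1/2}\le4\delta$ at the moment of a refresh. Successive points $\bar s_r$ are therefore within $6\delta$ of each other in the local norm. Corollary 3.2 gives (8), and Proposition 3.5 gives the first condition in (12).

*Number of openings.* Between successive openings of a cluster $P$ other than the root, the numbers $m_P(\Delta\zeta)^{1/2}$ sum to more than $\delta/h_0$. There are fewer than $2N$ such clusters, and each group lies in at most $h_0$ of them. Lemma 4.2 and the Cauchy–Schwarz inequality give, in each iteration,
$$\sum_Pm_P(\Delta\zeta)^{1/2}\le3\delta\sqrt{2Nh_0}.$$
The total number of openings is therefore $O(k_{\max}h_0^{3/2}\sqrt N)$. Each costs $O(D^2)=O(R)$.

*Cost of refreshes.* By Propositions 3.3 and 3.5 and by (14), a refresh with parameter $k=\min\{4^\ell h,d\}$ costs $\tilde O(R+\mathrm{Mul}(D,k))$. Since $h=\tilde O(\sqrt K)$, (4) bounds this by $\tilde O(2^{\min\{\ell,\ell_*\}}R)$. At most a fraction $2^{-\ell}$ of the refreshes of a group have an index divisible by $2^\ell$. The average refresh therefore costs $\tilde O(R)$.

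Initialization costs $\tilde O(N(R+\mathrm{Mul}(D,D)))$. The last iterate is obtained by opening every cluster. Both costs are covered by (4). ∎

### 5.2 Starting the algorithm and the total cost

**Theorem 5.2** *Let $(P)$ and $(D)$ be given, with $n\ge2$, linearly independent constraints, and a layout of congestion $q$. Let a strictly feasible point $(X^0,S^0,y^0)$ and a number $\kappa$ be given such that*
$$X^0\bullet S^0\le\kappa\,\lambda_{\min}\big(\hat X(X^0)S^0\big).$$
*For a point of $\mathcal N(1/6)$, one may take $\kappa=2n$. Let $0<\varepsilon\le X^0\bullet S^0$, and put $\mathcal L=\log_2(\kappa\,X^0\bullet S^0/\varepsilon)$.*

*For every fixed $\xi>0$, there is a randomized algorithm that, with probability at least $1-1/n$, returns a strictly feasible $(X,S,y)$ with $X\bullet S\le\varepsilon$. It uses $O(\sqrt n\,\mathcal L\log^2(n\mathcal L))$ iterations of Algorithm W and*
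$$\tilde O\big(\sqrt{np}\,(\tau^2+q)^{\bar\omega-1/2+\xi}\,\mathcal L\big) \tag{15}$$
*operations in total. With the bounds of [20, 26], the exponent is $3/2+\xi$.*

**Proof.** In $\mathcal N(1/6)$, the smallest singular value of $V^{-1}L$ is at least $5\rho/6$. This justifies the choice $\kappa=2n$. In general, $\kappa\ge n$.

*Bounding the dual region.* After shifting $y$ and scaling the cost and $\varepsilon$, we may assume that $C=S^0$ and $X^0\bullet S^0=1$. Add an index $n+1$ to every bag, and enlarge $F$ accordingly. Replace $C$ by $\mathrm{Diag}(C,1)$ and $A_k$ by $\mathrm{Diag}(A_k,-b_k)$. Assign the new entry of $A_k$ to a node that already holds one of its entries. This increases $n$, $p$ and $\tau$ by one and leaves $q$ unchanged.

A strictly feasible solution of the enlarged problem gives one of the original problem, with no larger gap. To obtain it, delete the new index and divide the primal matrix by $1+X_{n+1,n+1}$.

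We now work with the enlarged problem. The partial matrix $\tilde X=\mathrm{Diag}(2X^0,1)$ is strictly feasible. Every dual feasible point has $1+b^Ty\ge0$, and hence
$$\tilde X\bullet S=3-b^Ty\le4. \tag{16}$$

*Splitting the cost.* Let $M=O(n)$ be the number of nodes of the layout, and put $\epsilon_0=1/(2\kappa M)$. For each bag $B$, a Schur complement argument gives
$$(\tilde X_B)^{-1}\preceq\hat X(\tilde X)^{-1}\preceq\kappa C .$$
Thus $C-\epsilon_0\sum_B(\tilde X_B)^{-1}$ is positive definite. Its Cholesky factorization writes it as a sum of positive semidefinite rank-one matrices supported on cliques.

Give each rank-one term to a group having a bag that contains its clique. Give each term $\epsilon_0(\tilde X_B)^{-1}$ to the group of its node. This defines positive definite matrices $C_r$ such that $C_r\succeq\epsilon_0(\tilde X_B)^{-1}$ for every bag $B$ of group $r$. Equivalently, $(C_r^{-1})_B\preceq\tilde X_B/\epsilon_0$.

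Every positive definite $Z\in\mathcal S^{F_r}$ is a sum of positive semidefinite matrices supported on these bags. By (7),
$$0\le-\nabla f_r(C_r)\bullet Z\le\nu\,C_r^{-1}\bullet Z\le(\nu/\epsilon_0)\,\tilde X\bullet Z. \tag{17}$$

*First run.* Start with $z=0$, $t=1$ and $x_r=x_r^{\rm init}:=-\nabla\phi_r(c_r)$. All residuals vanish. Run Algorithm W with $\beta=10^{-5}$ and decreasing $t$, until $8t\nu/\epsilon_0\le10^{-5}$.

Let $\tilde x_r$ be the functional that $\tilde X$ defines on $\mathcal U_r$. Then $\sum_r\mathcal B_r^T\tilde x_r=\hat b$. By (16), the nonnegative numbers $\tilde X\bullet Z_r$ sum to at most $4t$. Hence B3 and (17) give
$$\|\tilde x_r\|_{s_r}^*+\|x_r^{\rm init}\|_{s_r}^*\le8t\nu/\epsilon_0\le10^{-5}.$$

Replace each $x_r$ by $x_r-x_r^{\rm init}+\tilde x_r$. The run preserved $\sum_r\mathcal B_r^Tx_r$, so this sum now equals $\hat b$. By Proposition 4.3, every $u_r$ is now at most $3\cdot10^{-5}$.

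*Second run.* Restart Algorithm W with $\beta=10^{-4}$ and increasing $t$, until $2\nu/t\le\varepsilon$. Propositions 4.3 and 3.4 produce the required solution.

*Totals.* In each run, $\log t$ changes by $O(\mathcal L)$. The number of iterations is therefore $O(\sqrt\nu\,\mathcal L/\delta)=O(\sqrt n\,\Lambda^2\mathcal L)$.

At most $n^{O(1)}\Lambda^2\mathcal L$ refreshes occur up to the first failure. Take $\Lambda$ to be a sufficiently large constant multiple of $\log(n\mathcal L)$. A union bound then makes the probability of any failure at most $1/n$.

Proposition 5.1 gives the cost $\tilde O(\sqrt{nN}\,R\,\mathcal L)$, which is (15) because $N=O(p/D)$. Constructing the groups, the dissections, the maps $\mathcal B_r$ and the splitting takes $\tilde O(n\tau^3+ND^2)$ operations, which is within this bound. We stop the algorithm if it exceeds the bound, and this can happen only after a failure. ∎

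### 5.3 Comparison with the conversion method

**Corollary 5.3** *Under the hypotheses of Theorem 5.2, suppose that every $A_k$ is supported on a clique of $F$. With the bounds of [20, 26], the cost is $\tilde O(\sqrt{np}\,\tau^{3+\xi}\mathcal L)$ for every fixed $\xi>0$. If the constraints use $O(n)$ positions, it is $\tilde O(n\tau^{3+\xi}\mathcal L)$.*

**Proof.** The layout given by the elimination tree has $q=0$. ∎

The last case includes the maximum cut relaxation of any graph contained in $F$, since its constraints use only the diagonal. It also includes the sparse Lovász theta formulation of [27] for graphs with $O(n)$ edges.

The table gives the cost per digit for constraints supported on cliques, omitting logarithms and $\xi$. The earlier papers do not assume a given primal-dual starting point and have other regularity hypotheses in its place.

| Method | General exponents | $\omega=9/4,\ \bar\omega=2$ |
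|---|---|---|
| Zhang and Lavaei [28] | $n^{1.5}\tau^{6.5}$ (ordinary arithmetic) | |
| Gu and Song [12] | $n\tau^{2\omega+1/2}$ | $n\tau^5$ |
| Theorem 5.2 | $\sqrt{np}\,\tau^{2\bar\omega-1}$ | $\sqrt{np}\,\tau^3$ |
| Theorem 5.2, $p=O(n)$ | $n\tau^{2\bar\omega-1}$ | $n\tau^3$ |

For constraints spread over several bags, Gu and Song obtain $\tilde O(n\tau^{1/2}(\tau^2+q)^\omega)$, with congestion measured at the nodes. Since $\sqrt{np}\le n\tau^{1/2}$ and $\bar\omega\le\omega$, the bound (15) lowers the exponent of $\tau^2+q$ by at least $1/2-\xi$. This comparison does not depend on the recent multiplication bounds.

## 6 Concluding Remarks

Burer's direction and neighborhood already support an iteration bound of order $\sqrt n$. With suitable weights, his central path also has a slowly varying Hessian. This makes it possible to follow the path through large partial matrices and to omit most overlap equations when the constraint pattern is sparse.

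Our results count exact operations, and the constants in Algorithm W are large. We make no claim about bit complexity or practical speed.

Two questions remain. Randomness enters only through the subspace $U$ in (9); can it be removed at no extra cost? Also, when $p=O(n)$, $q=0$ and $\tau^2\le n$, one weighted Newton system can be formed and factored in about $n\tau^{5/2}$ operations. Can a whole digit be obtained at that cost?

## References

[1] S. Burer. Semidefinite programming in the space of partial positive semidefinite matrices. *SIAM Journal on Optimization*, 14:139–172, 2003.

[2] C. B. Chua. A new notion of weighted centers for semidefinite programming. *SIAM Journal on Optimization*, 16:1092–1109, 2006.

[3] C. B. Chua. Target following algorithms for semidefinite programming. Research Report CORR 2006-10, University of Waterloo, 2006.

[4] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

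[5] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva, and G. Ye. Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. *SODA*, 2022.

[6] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. *STOC*, 2021.

[7] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. *SIAM Journal on Computing*, 26:484–538, 1997.

[8] M. Fukuda, M. Kojima, K. Murota, and K. Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: General framework. *SIAM Journal on Optimization*, 11:647–674, 2001.

[9] J. R. Gilbert, D. J. Rose, and A. Edenbrandt. A separator theorem for chordal graphs. *SIAM Journal on Algebraic and Discrete Methods*, 5:306–313, 1984.

[10] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM Journal on Matrix Analysis and Applications*, 38:1380–1409, 2017.

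[11] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

[12] Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.

[14] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. *FOCS*, 2022.

[15] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. *FOCS*, 2020.

[16] A. Laddha, Y. T. Lee, and S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.

[17] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

[18] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

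[19] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[21] A. Skajaa and Y. Ye. A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. *Mathematical Programming*, 150:391–422, 2015.

[22] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[23] Z. Song and R. Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.

[24] G. Srijuntongsiri and S. A. Vavasis. A fully sparse implementation of a primal-dual interior-point potential reduction method for semidefinite programming. Preprint, 2004.

[25] L. Tunçel and L. Vandenberghe. Linear optimization over homogeneous matrix cones. *Acta Numerica*, 32:675–747, 2023.

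[26] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[27] R. Y. Zhang. Complexity of chordal conversion for sparse semidefinite programs with small treewidth. arXiv:2306.15288, 2023.

[28] R. Y. Zhang and J. Lavaei. Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. *Mathematical Programming*, 188:351–393, 2021.
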